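# Optimal Decomposition of Belief Networks: NP-hardness from Four Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that it is NP-hard to triangulate a graph of binary variables with the Minimum Total Number of States (MTNS), the main theorem of (Wen, 1990). The reduction is from Vertex Cover. A small cover gives a decomposition with at most four cliques. Conversely, in every decomposition, the meeting point of three paths in the clique tree contains a cover. We assume only the NP-completeness of Vertex Cover and the existence of clique trees for chordal graphs.

## 1 Introduction

Exact reasoning in a belief network usually begins by making its moral graph chordal and storing one table for each maximal clique. A clique of $c$ binary variables needs $2^c$ entries, so the cost of a decomposition is a sum of powers of two. A proof that this sum is hard to minimize must answer two questions:

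- Why does every decomposition of a negative instance cost too much?
- How can all the cliques be accounted for in a positive instance?

The earlier work on these questions is as follows.

1. Wen (Wen, 1990) proposes the MTNS criterion and states the hardness theorem. The proof starts from the Elimination Degree Sequence problem and lists the maximal cliques of a completed chain graph by induction. It treats positive instances only, and the converse fails as printed: a single edge with the unrealizable sequence $\langle 1,1\rangle$ is mapped to a triangle, with 8 states, and the bound 16. Li, Allison and Korb (Li et al., 2019) observe that the constructed graphs need not be moral graphs of acyclic networks, and modify the construction.

2. Bodlaender and Fomin (Bodlaender and Fomin, 2005) prove hardness for clique costs $f$ with $f(i+1)\ge 2f(i)$, even on bipartite and on co-bipartite graphs. As we recall it, their argument rests on the hardness of treewidth (Arnborg et al., 1987). Bartels and Bilmes (Bartels and Bilmes, 2006) reduce from treewidth by giving each variable so many values that the largest clique dominates the sum. This step is short, but it leaves the difficulty in the treewidth theorem.

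3. Bodlaender and coauthors (Bodlaender et al., 2025) simplify the treewidth proof, starting from the hardness of pathwidth or cutwidth. Bonnet (Bonnet, 2026) reduces directly from 3-SAT, with a graph covered by three cliques, and observes that the bag where the paths between these cliques meet is a vertex cover of the remaining edges. His proof also needs clause and variable gadgets, three long sequences of bags, an exchange argument, and copies of the formula to close an additive gap.

4. Cao and Sandeep (Cao and Sandeep, 2016) reduce Vertex Cover to minimum fill-in. They colour the input graph and add a large clique with one block per colour, each block being joined to the nodes of the other colours. They ask whether this can be adapted to treewidth.

In this paper, we combine the blocks of Cao and Sandeep with the three cliques and the meeting point of Bonnet. Those ideas are theirs. Our observation is that, when they are used together, the clique at the meeting point must contain all three blocks, while the other cliques need only two. The other cliques are then negligible, and three of them suffice.

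The simplest complete proof we know of in earlier work is Bonnet's reduction followed by the passage from treewidth to total states. The present proof needs none of its gadgets, bag sequences or copies, and no separate passage from treewidth.

## 2 Belief Networks and Their Decomposition

All undirected graphs are finite and simple.

**Definition 2.1:**

1. The *moral graph* of a belief network is obtained by joining every two nodes with a common child and dropping the directions of the arcs.
2. A graph is *chordal* if each cycle on four or more nodes has a *chord*, that is, an edge between two nodes that are not consecutive on it.
3. A *triangulation* of a graph $H$ is a chordal graph obtained by adding edges to $H$. The added edges are the *fill-in*, and the maximal cliques form the *decomposition*.
4. The *total number of states* of a chordal graph $H_f$ of binary variables is
$$N(H_f)=\sum_{C\text{ a maximal clique of }H_f}2^{|C|}.$$

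We need one structural fact, the usual existence theorem for junction trees (Buneman, 1974; Gavril, 1974).

**Theorem 2.1:** Every chordal graph has a *clique tree*: a tree $T$ whose nodes are the maximal cliques, such that for each node $x$ of the graph the maximal cliques containing $x$ form a connected subtree $T_x$.

## 3 Optimum Decomposition is NP-hard

The MTNS problem is the following.

**Instance:** A graph $H$ and an integer $k\ge 0$, written in binary.

**Question:** Does $H$ have a triangulation $H_f$ with $N(H_f)\le k$?

**Definition 3.1:** A *vertex cover* of a graph $G$ is a set of nodes containing an end of every edge. Its least possible size is $\tau(G)$. A *tripartition* of $G$ divides its nodes into sets $V_1,V_2,V_3$, none of which contains both ends of an edge.

Deciding whether $\tau(G)\le t$ is NP-complete (Karp, 1972). A standard subdivision (Poljak, 1974) supplies a tripartition, and we include the argument.

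**Lemma 3.1:** Deciding whether $\tau(G)\le t$ is NP-hard for graphs given with a tripartition.

**Proof:** Given $G_0=(V_0,E_0)$, replace each edge $e=(u,v)$ by a path $u,a_e,b_e,v$. The resulting graph $G$ has the tripartition $V_0$, $\{a_e\}_{e}$, $\{b_e\}_{e}$. We show that $\tau(G)=\tau(G_0)+|E_0|$.

A cover of $G_0$ extends to $G$ by adding, for each $e$, the node $b_e$ if $u$ is in the cover and $a_e$ otherwise. Conversely, whenever a cover of $G$ contains both $a_e$ and $b_e$, replace $a_e$ by $u$. The result is a cover, no larger than before, with exactly one of $a_e,b_e$ for each $e$. It therefore contains $u$ or $v$, so its nodes in $V_0$ cover $G_0$. □

**Theorem 3.2:** The MTNS problem is NP-hard.

**Proof:** Let $G=(V,E)$ have $n$ nodes and tripartition $V_1,V_2,V_3$, and let $0\le t\le n$. Take three disjoint blocks $U_1,U_2,U_3$, each of $w=n+2$ new nodes, and let $U$ be their union. Construct $H$ from $G$ by adding the nodes of $U$ and making each of the three sets
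$$Q_i=V_i\cup(U\setminus U_i),\qquad i=1,2,3,$$
a clique. Set
$$k=2^{3w+t+1}-1.$$
The graph $H$ has $4n+6$ nodes and $k$ has $O(n)$ bits, so the construction takes polynomial time. We claim that $\tau(G)\le t$ if and only if $H$ has a triangulation with at most $k$ states.

*From a cover to a decomposition.* Let $S$ be a vertex cover of $G$ with $|S|\le t$. Let $H_S$ be the graph on $V\cup U$ in which two nodes are adjacent exactly when they lie together in one of the four sets
$$C_0=S\cup U,\qquad C_i=S\cup Q_i\quad(i=1,2,3).$$
A node outside $C_0$ lies in just one of these sets, so its neighbors all lie in that clique.

- $H_S$ contains $H$. Indeed $Q_i\subseteq C_i$, and an edge of $G$ has one end in $S$ and the other in some $V_i$, so it lies in $C_i$.
- $H_S$ is chordal. A cycle on four or more nodes either lies in the clique $C_0$, or passes through a node outside $C_0$, whose two neighbors on the cycle are adjacent.
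- Each maximal clique of $H_S$ is one of the four sets. A clique either lies in $C_0$, or has a node outside $C_0$ and so lies in the set containing that node.

Since $|C_0|\le 3w+t$ and $|C_i|\le n+2w=3w-2$ for $i=1,2,3$, we have
$$N(H_S)\le 2^{3w+t}+3\cdot 2^{3w-2}<2^{3w+t+1}.\tag{1}$$
Thus $N(H_S)\le k$.

*From a decomposition to a cover.* Let $H_f$ be a chordal graph containing $H$, with $N(H_f)\le k$, and let $T$ be a clique tree of $H_f$. Choose maximal cliques $K_i\supseteq Q_i$ for $i=1,2,3$, not necessarily distinct. Since $T$ is a tree, the three paths joining $K_1,K_2,K_3$ in pairs have a common node $M$. Any subtree containing two of the $K_i$ therefore contains $M$.

- $M$ contains $U$. Each $x\in U$ lies in two of the $Q_i$, so $T_x$ contains two of the $K_i$, and hence $M$.
- $M\cap V$ is a vertex cover of $G$. Let $(u,v)\in E$, with $u\in V_i$, $v\in V_j$ and $i\ne j$. Some maximal clique contains both $u$ and $v$, so $T_u\cup T_v$ is a subtree. It contains $K_i$ and $K_j$, and hence $M$. Thus $u\in M$ or $v\in M$.

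It follows that
$$|M|\ge 3w+\tau(G).\tag{2}$$
But $2^{|M|}\le N(H_f)<2^{3w+t+1}$, so $\tau(G)\le t$. □

For an example, let $G$ be the path $v_1,v_2,v_3$, with $V_i=\{v_i\}$ and $t=1$. Then $w=5$ and $k=2^{17}-1$. Table 1 shows the decompositions given by three covers. The leading binary digit of the total records the size of the cover.

| Cover $S$ | $\{v_2\}$ | $\{v_1,v_3\}$ | $\{v_1,v_2,v_3\}$ |
|---|---|---|---|
| Sizes of maximal cliques | 16, 12, 12 | 17, 13 | 18 |
| $N(H_S)$ | $2^{16}+2\cdot2^{12}$ | $2^{17}+2^{13}$ | $2^{18}$ |
| At most $k$? | yes | no | no |

Table 1: Three decompositions for the path example

Theorem 3.2 is Theorem 5.2 of (Wen, 1990), where the input is an arbitrary graph. The same construction also meets the requirement of (Li et al., 2019) that the input come from an acyclic network.

**Corollary 3.3:** The MTNS problem is NP-hard for moral graphs of acyclic belief networks whose variables are binary and have at most two parents each.

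**Proof:** We may assume $n\ge2$, so that $w\ge4$. Take the nodes of $H$ as variables without parents, and give the two ends of each edge of $H$ a new common child. The moral graph is $H$ with a new triangle on each edge. Keep the same $k$.

The second half of the proof above applies unchanged, because it concerns any chordal graph containing $H$. For the first half, attach the triangles to $H_S$. The graph stays chordal, since the two neighbors of each child are adjacent. As $H$ has fewer than $4w$ nodes, the triangles add fewer than $8\cdot(4w)^2/2=64w^2$ states. For $w\ge4$ we have $64w^2\le2^{3w-2}$. By (1), the total is less than $2^{3w+t}+4\cdot2^{3w-2}\le2^{3w+t+1}$. □

## 4 Conclusions

The NP-hardness of MTNS decomposition follows from Vertex Cover by adding three overlapping cliques to a tripartite graph. Hardness for variables with arbitrary numbers of values follows, since the binary problem is a special case.

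The proof also covers the criterion of minimizing the largest clique. Inequality (2) holds for every triangulation of $H$, and the largest clique of $H_S$ has $3w+|S|$ nodes. The least possible size of the largest clique is therefore exactly $3w+\tau(G)$. Hence the NP-hardness of treewidth, which we did not assume, comes out of the same reduction.
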